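# Why Does Low-Level Processing Help? A Short Proof of the Finite-Sample Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Processing the observations cannot lower the error of the optimal Bayes classifier. Turgeman and Tirer (2026) showed that a classifier learned from finitely many samples behaves differently: in a binary Gaussian model, a dimensionality reduction strictly lowers a normal approximation of its error. We give a short, self-contained proof of this theorem, including the approximation on which it rests. A rotation turns the decision statistic into an i.i.d. sum, which yields the approximation with an absolute constant. One factorization then gives the gain, for balanced and imbalanced training data together. In the imbalanced case, the admissible signal-to-noise ratio grows from $\mathcal S\le 1$ to $\mathcal S\le k$, where $k$ is the reduced dimension. By a separate argument, we show that under the original hypotheses the gain also holds for the true probability of error.

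## 1 Introduction

Signals are often denoised or encoded before they are classified. By the data processing inequality (Cover and Thomas, 2006), such a step adds no information about the label, so any benefit must come from the way the classifier is learned.

Turgeman and Tirer (2026), hereafter TT, made this precise for the nearest-mean classifier on a mixture of two Gaussians. They approximate its error in dimension $q$ by an explicit function $\hat p(q)$, with accuracy $\mathcal O(1/\sqrt q)$. Their main result (TT, Theorems 5 and 6) states that a reduction from dimension $d$ to dimension $k<d$ that preserves the class separation gives
$$\hat p(d)>\hat p(k).$$
Their proof takes several pages of moment computations for the approximation, and several more of derivative estimates for imbalanced training data.

In this paper, we replace both parts by short arguments. Our contributions are as follows.

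- We derive the approximation from a single variance computation. No third or fourth moment of the decision statistic is computed, and the constant is independent of all parameters.
- We prove the main result by writing $1-2\hat p(q)$ as the Gaussian measure of an interval. The half-length and the center of this interval are products of monotone factors, so the interval shrinks and moves away from the origin as $q$ grows.
- As complements that the proof does not use, we establish the gain for the true error, and we show that the imbalanced case of the main result needs some restriction on the signal-to-noise ratio.

## 2 Background and related work

It has long been known that additional features can hurt a classifier with estimated parameters. Trunk (1979) gave a well-known Gaussian example, and Raudys and Jain (1991) survey the subject. For Gaussian discriminant rules, John (1961) studied the exact error probabilities, and Deev (1970) gave expansions for dimension comparable to the sample size. Das Gupta (1974) proved monotonicity results with respect to the class separation, whereas our concern is the dimension.

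The closest work is TT, and we know of no other proof of their theorem. The model, the processing, its spectral estimation, the formula for $\hat p$, and the use of a Berry–Esseen bound are all theirs. Writing $2\hat p=\mathcal Q(g_1)+\mathcal Q(g_2)$, they treat imbalanced data by differentiating in the dimension and proving separately that $g_1>g_2$, $g_1+g_2>0$, $g_2'<0$, and $g_1'+g_2'\le0$. Thus, the combinations $g_1\pm g_2$ already occur in their work. Our observation is that both combinations factor, which makes these four estimates unnecessary.

We also use three standard ideas. The first is that the $L^2$ and $L^3$ norms of Gaussian polynomials of bounded degree are comparable. The second is that an interval loses Gaussian measure as it moves away from the origin, which is the simplest case of the inequality of Anderson (1955). The third, needed only for the true error, is to split the class means into their difference and the pooled mean, as in, e.g., Watanabe et al. (2014).

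## 3 Theory

We first recall the setting of TT and then state the results.

### 3.1 Problem setup: data model, classifier, and data processing

**Data model.** The label $y$ is uniform on $\{1,2\}$, and
$$\boldsymbol x\mid y=j\ \sim\ \mathcal N(\boldsymbol\mu_j,\sigma^2\boldsymbol I_d),\qquad \boldsymbol\mu_2=-\boldsymbol\mu_1=\boldsymbol\mu .$$
The signal-to-noise ratio (SNR) is $\mathcal S=\|\boldsymbol\mu\|^2/\sigma^2>0$. The training set has $N_1=N$ independent samples from class 1 and $N_2=\gamma N$ from class 2, where $0<\gamma\le1$.

**The classifier.** Let $\widehat{\boldsymbol\mu}_j$ be the average of the training samples of class $j$. A test point $\boldsymbol x$ receives the label $j$ that minimizes $\|\boldsymbol x-\widehat{\boldsymbol\mu}_j\|$. Ties have probability zero.

**Data processing.** For $1\le k<d$, every training and test point is replaced by $\boldsymbol z=\boldsymbol A\boldsymbol x$, where $\boldsymbol A\in\mathbb R^{k\times d}$ satisfies
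$$\boldsymbol A\boldsymbol A^\top=\boldsymbol I_k,\qquad \|\boldsymbol A\boldsymbol\mu\|=\|\boldsymbol\mu\|. \tag{1}$$

Let $p_{\boldsymbol x}$ and $p_{\boldsymbol z}$ be the error probabilities before and after the processing, taken over both the training set and the test point. Rotating or rescaling all the data does not change the decision. Hence, for fixed $\mathcal S,N,\gamma$, the error of the model in dimension $q$ is a function $p(q)$ of $q$ alone. Since $\boldsymbol z\mid y=j\sim\mathcal N(\boldsymbol A\boldsymbol\mu_j,\sigma^2\boldsymbol I_k)$, the processed data follow the same model with the same SNR. Therefore,
$$p_{\boldsymbol x}=p(d),\qquad p_{\boldsymbol z}=p(k). \tag{2}$$

**Additional notations.** Let $\phi$ be the standard normal density and $\mathcal Q(x)=\int_x^\infty\phi$. Put
$$u=\frac1N,\qquad v=\frac1{\gamma N},\qquad \delta=\frac{v-u}2,\qquad \beta=u+v+\frac{u^2+v^2}2,$$
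and note that $0\le\delta<\sqrt\beta$. For real $q>0$, define
$$s_1=\sqrt{\beta q+4\mathcal S(1+v)},\qquad s_2=\sqrt{\beta q+4\mathcal S(1+u)},$$
$$\hat p(q)=\frac12\,\mathcal Q\!\left(\frac{2\mathcal S+\delta q}{s_1}\right)+\frac12\,\mathcal Q\!\left(\frac{2\mathcal S-\delta q}{s_2}\right). \tag{3}$$
Dividing the numerator and the denominator of each argument by $2\sqrt{\mathcal S}$ gives exactly the function $\hat p(\mathcal S,N,\gamma,q)$ of TT. As they do, we write $\hat p_{\boldsymbol x}=\hat p(d)$ and $\hat p_{\boldsymbol z}=\hat p(k)$.

### 3.2 Theoretical results

Section 3.2.1 recovers the main result of TT together with its supporting statements, that is, their Theorems 2–6. Section 3.2.2 contains the two complements. All proofs are in Appendix A.

#### 3.2.1 Performance gain due to data processing

We start with the link between $\hat p$ and the true error.

**Theorem 1 (The probability of error before and after the processing).** *There is an absolute constant $C$ such that, in the setup of Section 3.1,*
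$$|p_{\boldsymbol x}-\hat p_{\boldsymbol x}|\le \frac C{\sqrt d},\qquad |p_{\boldsymbol z}-\hat p_{\boldsymbol z}|\le \frac C{\sqrt k}.$$

**Remark.** This contains Theorems 2 and 4 of TT. Their proof assumes that the entries of $\boldsymbol\mu$ are bounded, and its constant depends on that bound and on $\sigma,N,\gamma$. Theorem 1 is uniform, so it also applies when $N$ grows with the dimension.

Next, we record that the processing can be obtained without labels. This is Theorem 3 of TT, and we include a condensed form of their argument for completeness.

**Theorem 2 (Constructing and learning the processing).** *For every $1\le k<d$, some matrix satisfies Eq. 1. From $n$ i.i.d. unlabeled samples, one can compute a matrix with orthonormal rows whose distance from the set of such matrices tends to zero almost surely as $n\to\infty$.*

We now state the main result.

**Theorem 3 (Performance gain under balanced or imbalanced training data).** *Let $\mathcal S>0$, $N>0$, $0<\gamma\le1$, and $1\le k<d$. If $\gamma=1$ or $\mathcal S\le k$, then*
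$$\hat p_{\boldsymbol x}>\hat p_{\boldsymbol z}.$$

**Discussion.** The case $\gamma=1$ is Theorem 5 of TT. Their Theorem 6 treats $\gamma<1$ under the assumptions $\mathcal S\le1$ and $N\ge\frac{\gamma^2-4\gamma+1}{2\gamma(1+\gamma)}$, and it follows because $k\ge1$. The assumption on $N$ is automatic when $N_2\ge1$, so the substantive extension is in the SNR. For example, TT simulate imbalanced data with $\mathcal S=1.5^2$ and $k=1000$. This setting lies outside their Theorem 6, and Theorem 3 covers it for every $N$.

The proof separates two effects of the dimension. Noise in the estimated means shortens the interval whose measure is $1-2\hat p$. Imbalance biases the decision toward the larger class, which moves the interval off center. Both effects increase the error.

#### 3.2.2 The true error and the role of the SNR

Theorem 3, like the result of TT, compares approximate errors, and their gap can be smaller than the bound of Theorem 1. The next theorem compares the true errors directly.

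**Theorem 4 (Performance gain without approximation).** *Let $N_1\ge N_2\ge1$ be integers, and let $\mathcal S>0$ and $1\le k<d$. If $(1-\gamma)\mathcal S\le1+\gamma$, then*
$$p_{\boldsymbol x}>p_{\boldsymbol z}.$$

**Remark.** The hypothesis holds whenever $\gamma=1$ or $\mathcal S\le1$, so it covers both regimes of TT. The proof uses no limit theorem and is independent of Theorems 1–3.

Finally, the SNR condition in Theorem 3 cannot simply be deleted.

**Theorem 5 (Reversal at high SNR).** *Fix $N>0$, $0<\gamma\le1/3$, and $1\le k<d$. Then $\hat p_{\boldsymbol x}<\hat p_{\boldsymbol z}$ for all sufficiently large $\mathcal S$.*

## 4 Conclusion

We proved the finite-sample gain of Turgeman and Tirer using a rotation, one variance computation, and one factorization. The argument gives a uniform approximation bound and a wider range of SNR. We also showed that the gain holds for the true error throughout the original range. We did not revisit their subsequent analysis of the size of the gain (TT, Theorems 7 and 8). A remaining question is whether Theorem 4 extends to all $\mathcal S\le k$.

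## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

S. Das Gupta. Probability inequalities and errors in classification. *Ann. Statist.*, 2(4):751–762, 1974.

A. D. Deev. Representation of statistics of discriminant analysis, and asymptotic expansion when space dimensions are comparable with sample size. *Dokl. Akad. Nauk SSSR*, 195(4):759–762, 1970.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.

L. Isserlis. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, 12:134–139, 1918.

S. John. Errors in discrimination. *Ann. Math. Statist.*, 32(4):1125–1144, 1961.

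S. J. Raudys and A. K. Jain. Small sample size effects in statistical pattern recognition: recommendations for practitioners. *IEEE Trans. Pattern Anal. Mach. Intell.*, 13(3):252–264, 1991.

G. V. Trunk. A problem of dimensionality: a simple example. *IEEE Trans. Pattern Anal. Mach. Intell.*, 1(3):306–307, 1979.

R. Turgeman and T. Tirer. Does the data processing inequality reflect practice? On the utility of low-level tasks. *ICLR*, 2026. arXiv:2512.21315.

H. Watanabe, M. Hyodo, T. Seo, and T. Pavlenko. Asymptotic properties of the misclassification errors for Euclidean distance discriminant rule in high-dimensional data. arXiv:1403.0329, 2014.

## Appendix A: Proofs

### A.1 Existing results

The proof of Theorem 1 uses two classical facts.

**Berry–Esseen theorem** (Feller, 1971, Section XVI.5). If $Y_1,\dots,Y_q$ are i.i.d. with mean $\eta$, variance $\xi^2>0$, and $\rho=\mathbb E|Y_1-\eta|^3<\infty$, then
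$$\sup_{x\in\mathbb R}\left|\mathbb P\left(\frac{\sum_i (Y_i-\eta)}{\xi\sqrt q}>x\right)-\mathcal Q(x)\right|\le\frac{3\rho}{\xi^3\sqrt q}.$$

**Covariance of Gaussian squares** (Isserlis, 1918). For jointly Gaussian $U$ and $V$, possibly equal,
$$\operatorname{Cov}(U^2,V^2)=2\operatorname{Cov}(U,V)^2+4\,\mathbb E[U]\,\mathbb E[V]\operatorname{Cov}(U,V). \tag{4}$$

### A.2 Proof of Theorem 1

By Eq. 2, it suffices to show that $|p(q)-\hat p(q)|\le C/\sqrt q$ for every integer $q\ge1$. Rescale and rotate so that $\sigma=1$ and $\boldsymbol\mu=\sqrt{\mathcal S/q}\,(1,\dots,1)^\top$.

Given $y=1$, the classifier errs when $\sum_{i=1}^qY_i<0$, where
$$Y_i=\tfrac12(V_i^2-U_i^2),\qquad U_i=(\boldsymbol x-\widehat{\boldsymbol\mu}_1)_i,\qquad V_i=(\boldsymbol x-\widehat{\boldsymbol\mu}_2)_i .$$
The pairs $(U_i,V_i)$ are i.i.d. Gaussian, with means $0$ and $-2\sqrt{\mathcal S/q}$, variances $1+u$ and $1+v$, and covariance $1$. Hence $\mathbb E Y_i=2\mathcal S/q+\delta$, and Eq. 4 gives
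$$\operatorname{Var}Y_i=\frac14\left[2(1+v)^2+\frac{16\mathcal S}q(1+v)+2(1+u)^2-4\right]=\frac{s_1^2}q .$$

The variable $Y_i-\mathbb EY_i$ is a polynomial of degree at most two in two independent standard normal variables. These polynomials form a fixed six-dimensional space, on which the $L^2$ and $L^3$ norms are equivalent. Thus $\mathbb E|Y_i-\mathbb EY_i|^3\le K(\operatorname{Var}Y_i)^{3/2}$ for an absolute constant $K$. The Berry–Esseen theorem now gives
$$\left|\mathbb P(\text{error}\mid y=1)-\mathcal Q\!\left(\frac{2\mathcal S+\delta q}{s_1}\right)\right|\le\frac{3K}{\sqrt q}.$$

For $y=2$, the roles of $u$ and $v$ are exchanged, which replaces $(\delta,s_1)$ by $(-\delta,s_2)$. Averaging the two bounds proves the theorem with $C=3K$. ∎

### A.3 Proof of Theorem 2

Let $\boldsymbol a=\boldsymbol\mu/\|\boldsymbol\mu\|$. Any matrix with $k$ orthonormal rows, the first of which is $\pm\boldsymbol a^\top$, satisfies Eq. 1.

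By the strong law of large numbers, $\boldsymbol\Sigma_n=\frac1n\sum_i\boldsymbol x_i\boldsymbol x_i^\top$ converges almost surely to $\boldsymbol\Sigma=\sigma^2\boldsymbol I_d+\boldsymbol\mu\boldsymbol\mu^\top$. Let $\boldsymbol a_n$ be a leading unit eigenvector of $\boldsymbol\Sigma_n$, and complete $\boldsymbol a_n^\top$ to a matrix $\boldsymbol A_n$ with $k$ orthonormal rows. From $\boldsymbol a_n^\top\boldsymbol\Sigma_n\boldsymbol a_n\ge\boldsymbol a^\top\boldsymbol\Sigma_n\boldsymbol a$ we get
$$\langle\boldsymbol a_n,\boldsymbol\mu\rangle^2\ge\|\boldsymbol\mu\|^2-2\|\boldsymbol\Sigma_n-\boldsymbol\Sigma\|_{\mathrm{op}},$$
so $|\langle\boldsymbol a_n,\boldsymbol a\rangle|\to1$. The planar rotation $\boldsymbol O_n$ that takes the nearer of $\pm\boldsymbol a$ to $\boldsymbol a_n$ therefore tends to the identity. Then $\boldsymbol A_n\boldsymbol O_n$ satisfies Eq. 1, and $\boldsymbol A_n-\boldsymbol A_n\boldsymbol O_n\to0$. ∎

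### A.4 Proof of Theorem 3

Let $s=\frac12(s_1+s_2)$ and $h=\frac12(1/s_1+1/s_2)$. Since $s_1^2-s_2^2=8\mathcal S\delta$, we have
$$\frac1{s_1}=h(1-\varepsilon),\qquad\frac1{s_2}=h(1+\varepsilon),\qquad\text{where }\ \varepsilon=\frac{s_1-s_2}{s_1+s_2}=\frac{2\mathcal S\delta}{s^2}.$$
The two arguments in Eq. 3 are therefore $h(1\mp\varepsilon)(2\mathcal S\pm\delta q)=r\pm c$, with
$$r=2\mathcal S\cdot h\cdot\left(1-\frac{\delta^2q}{s^2}\right),\qquad c=\delta\cdot qh\cdot\left(1-\frac{4\mathcal S^2}{qs^2}\right). \tag{5}$$

As $q$ grows, each $s_j$ strictly increases, while each $s_j/\sqrt q$ decreases and stays above $\sqrt\beta>\delta$. The same holds for their average $s$. This determines the behavior of every factor in Eq. 5.

- The factor $h$ strictly decreases, and $1-\delta^2q/s^2$ is positive and nonincreasing. So $r$ is positive and strictly decreasing.
- The factors $qh$ and $1-4\mathcal S^2/(qs^2)$ increase. The latter is positive for $q\ge\mathcal S$, because $s^2>4\mathcal S$. So if $\mathcal S\le k$, then $c$ is nonnegative and nondecreasing on $[k,d]$. This also holds if $\gamma=1$, since then $c=0$.

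Finally, $2\hat p=\mathcal Q(r+c)+\mathcal Q(r-c)$ is the standard Gaussian measure of the complement of $[c-r,c+r]$. It is strictly decreasing in $r$. It is nondecreasing in $c\ge0$, because $\phi(r-c)\ge\phi(r+c)$ for $r,c\ge0$. Hence $\hat p(d)>\hat p(k)$. ∎

### A.5 Proof of Theorem 4

Let $\theta=\frac{N_1-N_2}{N_1+N_2}\in[0,1)$, so that the hypothesis reads $\theta\mathcal S\le1$. Work in dimension $q$, and rescale so that $\sigma^2\big(1+\frac1{N_1+N_2}\big)=1$. Then $\sigma<1$, and $m=\|\boldsymbol\mu\|$ satisfies $m^2\le\mathcal S$.

**Step 1: the conditional error.** Define
$$\boldsymbol w=\frac{\widehat{\boldsymbol\mu}_2-\widehat{\boldsymbol\mu}_1}2,\qquad\bar{\boldsymbol x}=\frac{N_1\widehat{\boldsymbol\mu}_1+N_2\widehat{\boldsymbol\mu}_2}{N_1+N_2}.$$
These jointly Gaussian vectors are uncorrelated, hence independent. Moreover, $\boldsymbol w\sim\mathcal N(\boldsymbol\mu,\boldsymbol I_q/\lambda)$ with $\lambda=\frac4{\sigma^2(u+v)}\ge2$.

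The midpoint of the estimated means is $\bar{\boldsymbol x}+\theta\boldsymbol w$, so the classifier outputs 2 when $\langle\boldsymbol w,\boldsymbol x-\bar{\boldsymbol x}\rangle>\theta\|\boldsymbol w\|^2$. Given $\boldsymbol w$, the law of $\boldsymbol x-\bar{\boldsymbol x}$ is $\mathcal N((\theta-1)\boldsymbol\mu,\boldsymbol I_q)$ for $y=1$ and $\mathcal N((\theta+1)\boldsymbol\mu,\boldsymbol I_q)$ for $y=2$. With $t=\langle\boldsymbol w,\boldsymbol\mu\rangle$ and $R=\|\boldsymbol w\|$, it follows that $2p(q)=\mathbb E F(t,R)$, where
$$F(t,R)=\mathcal Q\!\left((1-\theta)\frac tR+\theta R\right)+\mathcal Q\!\left((1+\theta)\frac tR-\theta R\right).$$

**Step 2: pairing $t$ with $-t$.** We have $R^2=t^2/m^2+\chi^2_{q-1}/\lambda$, where the chi-squared variable is independent of $t$ and $\chi_0^2=0$. The density of $t\sim\mathcal N(m^2,m^2/\lambda)$ has the form $\psi(t)e^{\lambda t}$, where $\psi$ is even, positive, and does not depend on $q$. Thus
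$$2p(q)=\int_0^\infty\psi(t)\,\mathbb E\,G_t\!\left(\sqrt{t^2/m^2+\chi^2_{q-1}/\lambda}\right)dt,$$
where $G_t(R)=e^{\lambda t}F(t,R)+e^{-\lambda t}F(-t,R)$.

The variable $\chi^2_{d-1}$ is distributed as $\chi^2_{k-1}$ plus an independent positive variable. It therefore suffices to prove that $G_t'(R)>0$ for all $t>0$ and $R\ge t/m$.

**Step 3: the sign of the derivative.** Put
$$T=t/R\in(0,m],\qquad a=(\lambda-\theta+\theta^2)t,\qquad b=2\theta t .$$
Differentiate, using $\mathcal Q'=-\phi$ and $\phi(\alpha T\pm\theta R)=\phi(\theta R)\,e^{-\alpha^2T^2/2}\,e^{\mp\alpha\theta t}$. This gives
$$G_t'(R)=\frac{2\phi(\theta R)}R\,e^{-(1+\theta)^2T^2/2}\,D,$$
where
$$D=e^{2\theta T^2}\big[(1-\theta)T\sinh a-\theta R\cosh a\big]+(1+\theta)T\sinh(a+b)+\theta R\cosh(a+b).$$

Since $\lambda\ge2$, we have $a-b\ge(1-\theta)(2-\theta)t>0$. Hence $a>b\ge0$, and
$$\sinh(a+b)\ge\sinh(a+b)-\sinh(a-b)=2\cosh a\,\sinh b\ge4\theta RT\cosh a .$$
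In $D$, drop the strictly positive term containing $\sinh a$. Then use the last display, together with $1+\theta\ge2\theta$ and $\cosh(a+b)\ge\cosh a$, to obtain
$$D>\theta R\cosh a\,\left(1+8\theta T^2-e^{2\theta T^2}\right).$$
By convexity and $e^2<9$, we have $e^x\le1+4x$ on $[0,2]$. Since $2\theta T^2\le2\theta\mathcal S\le2$, we conclude that $D>0$. ∎

### A.6 Proof of Theorem 5

Let $g_1$ and $g_2$ be the two arguments in Eq. 3. For fixed $q$ and $\mathcal S\to\infty$, both tend to $+\infty$, and
$$g_1^2=\frac{\mathcal S}{1+v}+\kappa q+o(1),\qquad g_2^2=\frac{\mathcal S}{1+u}+\mathcal O(1),\qquad\kappa=\frac{4\delta(1+v)-\beta}{4(1+v)^2}.$$
Since $u=\gamma v\le v/3$, we have $4\delta(1+v)\ge\frac43v+\frac43v^2$ and $\beta\le\frac43v+\frac59v^2$. Hence $\kappa>0$.

Because $u<v$ and $\mathcal Q(x)\sim\phi(x)/x$ as $x\to\infty$, we have $\mathcal Q(g_2)=o(\mathcal Q(g_1))$. The same asymptotic formula then gives
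$$\frac{\hat p(d)}{\hat p(k)}\longrightarrow e^{-\kappa(d-k)/2}<1,$$
which proves the claim. ∎
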